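\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbf{P}}
\newcommand{\Pu}{\mathbf{P}_{\text{uni}}}
\newcommand{\Pp}{\mathbf{P}_{\text{plant}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Limits of Algebraic Detection for Flat Satisfiability Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution planted among $m$ random flats of codimension $k$ in $\F^n$ can be detected when $m$ is linear in $n$, while the efficient linearization test of Berthet and Ellenberg uses order $n^k$ flats. We determine how much can be gained by working at higher degree. Fix $k\ge2$ and a constant $\Delta$ above the satisfiability threshold. For $\Delta n\le m\le n^k$, the Nullstellensatz and polynomial calculus degrees over $\F$ of a random instance are, with high probability, of order $(n^k/m)^{1/(k-1)}$. In particular, no bounded degree succeeds with $o(n^k)$ flats. Up to a constant fraction of this degree, we compute the typical ranks of the linearized systems exactly, and show that planting does not change them. The results concern these algebraic methods only, and use no unproved hypothesis.
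\end{abstract}

\section{Introduction}

In many high-dimensional testing problems, a signal becomes detectable long before any known efficient method finds it. A common way to explain such a gap is to prove a lower bound for a class of methods that contains the best known ones, as was done with statistical queries for planted satisfiability \cite{FPV}. Problems over finite fields are a difficult case for this approach, because their best algorithms often rely on Gaussian elimination, which the usual classes leave out.

Flat satisfiability, introduced by Berthet and Ellenberg \cite{BE}, is a clean example. One observes $m$ random affine subspaces of codimension $k$ in $\F^n$, and must decide whether they were drawn so as to avoid a hidden point. The statistical threshold is linear in $n$. The efficient test of \cite{BE}, which adapts the linearization of Arora and Ge \cite{AG}, uses order $n^k$ flats, and that paper leaves open whether fewer suffice. Its evidence of hardness applies to methods that tolerate a constant fraction of unplanted flats, which linearization does not. It therefore says nothing about the most direct ways to improve the test: multiplying the equations by monomials before linearizing \cite{CKPS}, or running a Gr\"obner basis computation up to some degree \cite{CEI}.

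We determine the power of both methods. For fixed $k\ge2$ and $k\le D\le n/(64k)$, the sample size that they need at degree $D$ is $n^k/D^{k-1}$, up to factors depending only on $k$. The lower bound is our main result. It shows that raising the degree to any constant improves the rate of \cite{BE} by a constant factor only. Below the bound, with high probability, the computation derives no polynomial of degree less than $k$, and all its ranks follow an explicit formula that is the same under both hypotheses. We make no claim about arbitrary polynomial-time algorithms.

Trade-offs of this shape are predicted in cryptanalysis from hypotheses of semi-regularity \cite{BFS}, for instance for learning with binary errors \cite{STA} and for regular syndrome decoding \cite{BO}. We prove the corresponding hypothesis for flats, up to a constant fraction of the optimal degree. We know of no earlier degree lower bound that grows with $n$ for this model. The bounds for random CNF formulas \cite{BI,AR} use the expansion of a sparse constraint graph, whereas each of our constraints involves most of the variables. In commutative algebra, the analogous question for generic forms of degree $k$ is Fr\"oberg's conjecture \cite{Fro}. It is known in degree $k+1$ \cite{HL}, and for $k>2$ in degree $k+2$ and, with many variables, up to degree $2k-1$ \cite{BDL}; see \cite{Wan} for products of linear forms. We need degrees as large as a constant times $n$, and random coefficients in $\F$. For other kinds of structured noise, conditional hardness results appear in \cite{BLMZ,GMR}.

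The proof has two parts. We first construct, over a large field, one system of products with no unexpected relation. Its factors lie on rational normal curves, at points related by a free group of M\"obius maps. We analyze it by the Horace method \cite{Hir}. The use of symmetric polynomials filtered along diagonals is in the spirit of \cite{FS}, and the order of the induction was suggested by the site-by-site construction of \cite{HLSZ}. We then show that one such example forces almost all systems over $\F$, in four times as many variables, to behave in the same way. This step rests on a comparison of average and maximal rank, of a kind familiar from work on analytic rank \cite{CM}, which follows from the multiplicity Schwartz--Zippel lemma \cite{DKSS}.

Section~\ref{SEC:desc} sets out the model and the tests. Section~\ref{SEC:reg} contains the construction and the transfer to random systems. The lower bound is derived in Section~\ref{SEC:limits}, and Section~\ref{SEC:opt} shows that its order is correct. Proofs are collected in Appendix~\ref{SEC:proofs}.

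\section{Problem description}
\label{SEC:desc}

\subsection{Random and planted flats}

Throughout, $k\ge2$. An instance is a list $V=(V_1,\ldots,V_m)$ of flats
$$V_j=\{x\in\F^n:\ \ell_{j,i}(x)=\eps_{j,i}\ \text{ for all } i\in[k]\},$$
where $\ell_{j,1},\ldots,\ell_{j,k}$ are linearly independent linear forms. It is satisfiable if the flats do not cover $\F^n$. Under $\Pu$ the flats are independent and uniform. Under $\Pp$ one draws a uniform point $x^*$, and then independent uniform flats that avoid it.

In both models the $m$ tuples of linear forms are independent, and uniform among linearly independent $k$-tuples. Only the law of the values $\eps_{j,i}$ differs. For $m=\Delta n$, the thresholds for satisfiability and for detection are both at $\Delta_k=\log(1/2)/\log(1-2^{-k})$ \cite{BE}.

\subsection{Linearization at higher degree}

Let $R_d$ be the space of functions $\F^n\to\F$ of degree at most $d$. Its dimension is $N_d=\sum_{e\le d}\binom ne$, and $R_d=0$ for $d<0$. The indicator function of $V_j$ is
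$$P_j=\prod_{i=1}^k(\ell_{j,i}+\eps_{j,i}+1)\in R_k\,,$$
so the solutions of $V$ are the common zeros of the $P_j$. We consider two spaces of consequences of these equations. The first is
$$I_d=P_1R_{d-k}+\cdots+P_mR_{d-k}\,,$$
which is zero for $d<k$. The second, defined for $D\ge k$, is the smallest subspace $J_D\subset R_D$ that contains the $P_j$ and satisfies
$$f\in J_D\cap R_{D-1}\ \Longrightarrow\ x_1f,\ldots,x_nf\in J_D\,.$$
We have $I_D\subset J_D$. The inclusion can be strict, since a polynomial whose leading terms cancel may be multiplied again. Both spaces can be computed in time polynomial in $m$ and $N_D$.

The \emph{Nullstellensatz degree} of $V$ is the least $D\ge k$ with $1\in I_D$. Its \emph{polynomial calculus degree} is the least $D\ge k$ with $1\in J_D$. Every line of a degree-$D$ derivation in the sense of \cite{CEI} defines a function in $J_D$, so our lower bounds also hold for the usual definition. The associated tests are
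$$\psi_D(V)=\mathbf 1\{1\notin I_D\}\,,\qquad \psi'_D(V)=\mathbf 1\{1\notin J_D\}\,.$$
Both equal $1$ on every satisfiable instance. By linear duality, $\psi_k$ is the test $\psi_{\cL}$ of \cite{BE}.

\section{Regular systems of flats}
\label{SEC:reg}

\subsection{Trivial relations}

Cancellations of leading terms take place in the graded algebra
$$\Lambda=K[x_1,\ldots,x_n]/(x_1^2,\ldots,x_n^2)\,,$$
where $K$ is a field of characteristic two. For $K=\F$ we have $\Lambda_d=R_d/R_{d-1}$. A \emph{system} is a family $(\ell_{j,i})_{j\in[m],i\in[k]}$ of linear forms over $K$, and we write $p_j=\ell_{j,1}\cdots\ell_{j,k}$. Every linear form has square zero in $\Lambda$, so the $p_j$ always satisfy
$$\ell_{j,i}\,p_j=0\,,\qquad p_{j'}p_j+p_jp_{j'}=0\,.$$
We call the system \emph{$D$-regular} if these generate all relations up to degree $D$. That is, whenever $d\le D$ and $\sum_jg_jp_j=0$ with $g_j\in\Lambda_{d-k}$, we can write
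\begin{equation}
\label{EQ:trivial}
g_j=\sum_i\alpha_{j,i}\,\ell_{j,i}+\sum_{j'\ne j}\beta_{j,j'}\,p_{j'}\,,\qquad \alpha_{j,i}\in\Lambda_{d-k-1}\,,\quad \beta_{j,j'}=\beta_{j',j}\in\Lambda_{d-2k}\,.
\end{equation}
Relations of the first kind are specific to products, and are not allowed in the semi-regular sequences of \cite{BFS}.

\begin{lemma}
\label{LEM:falls}
Let $D\ge k$, and suppose that the linear forms of $V$ are a $D$-regular system over $\F$. Then for every $d\le D$,
$$J_D\cap R_d=I_d\,,\qquad \dim R_d/I_d=\sum_{e\le d}\dim\big(\Lambda/(p_1,\ldots,p_m)\big)_e\,.$$
\end{lemma}

\subsection{A construction over a large field}

Let $C,r\ge1$ be integers with $m\le rC^{k-1}$. Give each $j\in[m]$ a string $c(j)\in[C]^{k-1}$, using each string at most $r$ times. For $i\in[k]$, let $\tau_i(j)$ be the prefix of $c(j)$ of length $i-1$.

Let $K$ be an algebraic closure of $\overline{\mathbb F}_2(\theta)$, where $\theta$ is an indeterminate. Choose pairwise distinct elements of $\overline{\mathbb F}_2$: one element $u_j$ for each $j$, and two elements $\rho_\tau^+,\rho_\tau^-$ for each nonempty string $\tau$ of length at most $k-1$. Define M\"obius maps $\gamma_\tau$ of $\PP^1$ by
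$$\frac{\gamma_\tau(s)-\rho_\tau^+}{\gamma_\tau(s)-\rho_\tau^-}=\theta\,\frac{s-\rho_\tau^+}{s-\rho_\tau^-}\,,$$
and let $\gamma_\emptyset$ be the identity.

If $s$ is a rational function of $\theta$ whose value at $\theta=0$ is not $\rho_\tau^{\mp}$, then $\gamma_\tau^{\pm1}(s)$ takes the value $\rho_\tau^{\pm}$ there. By induction on its length, a nonempty reduced word in the $\gamma_\tau^{\pm1}$, $\tau\ne\emptyset$, sends $u_j$ to a function whose value at $0$ is one of the $\rho_\tau^\pm$. This is the usual ping-pong argument, and it shows that for a reduced word $w$,
\begin{equation}
\label{EQ:free}
w(u_j)=u_{j'}\ \Longrightarrow\ w\text{ is empty and } j=j'\,.
\end{equation}
We set
$$\lambda_{j,i}=\gamma_{\tau_i(j)}(u_j)\in K\,.$$
For each $i$, these $m$ points are distinct by \eqref{EQ:free}. The next lemma is an interpolation statement about them, and is the main step of the paper. We write $\cI_\Sigma$ for the sheaf of functions that vanish on a closed set $\Sigma$.

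\begin{lemma}
\label{LEM:vanish}
Let $U=U_1\sqcup\cdots\sqcup U_k$ have at most $D$ elements, let $Y=(\PP^1)^U$, and let
$$\Sigma=\bigcup_{j=1}^m\big\{s\in Y:\ \text{for each } i\in[k]\text{ there is } e\in U_i\text{ with } s_e=\lambda_{j,i}\big\}\,.$$
If a line bundle $\cL$ has degree at least $3CD+r$ on each factor of $Y$, then $H^q(Y,\cI_\Sigma\otimes\cL)=0$ for all $q>0$.
\end{lemma}

The degree required is of order $CD+r$, although $m$ may be as large as $rC^{k-1}$. The proof ties coordinates together by equations $s_b=\gamma_\tau(s_a)$. Since the group is free, these equations form trees. The conditions carried by a tree are then proportional to its size, and so is the degree available to meet them. Taking linear forms with coefficients $1,\lambda_{j,i},\lambda_{j,i}^2,\ldots$ gives our example.

\begin{lemma}
\label{LEM:example}
Let $m\le rC^{k-1}$ and $n\ge k(4CD+r)$. There is a $D$-regular system in $n$ variables over $K$. Moreover, for every such system and every $e\le D$, the dimension of $(\Lambda/(p_1,\ldots,p_m))_e$ is the coefficient of $t^e$ in
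$$H_{n,m}(t)=(1+t)^n\Big(1-\frac{t^k}{(1+t)^k}\Big)^m\,.$$
\end{lemma}

\subsection{From one example to random systems}

Over a large field, one example implies that a generic system is regular. Over $\F$ this argument fails, because the relevant minors have degree far larger than the field size. We instead reveal one variable at a time, and use that its square is zero. Random binary coefficients for this variable are at least as good, on average, as a fair coin toss between zero coefficients and coefficients of our choice.

\begin{lemma}
\label{LEM:transfer}
Suppose that a $D$-regular system of $m$ products exists in $n^*$ variables over some field of characteristic two. Then $km$ independent uniform linear forms on $\F^n$ fail to be $D$-regular with probability at most
$$m\,N_D\ \Pn\big(\Bin(n,1/2)<n^*\big)\,.$$
\end{lemma}

\section{Limits of algebraic detection}
\label{SEC:limits}

Choosing $r$ of order $n/k$ and $C$ of order $n/(kD)$ in these lemmas gives the main result.

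\begin{theorem}
\label{THM:main}
Suppose that
\begin{equation}
\label{EQ:range}
2\le k\le D\le\frac n{64k}\,,\qquad m\le D\Big(\frac n{64kD}\Big)^k\,.
\end{equation}
With probability at least $1-2me^{-n/16}$ over the linear forms, the following holds for all values $\eps_{j,i}$ and all $d\le D$:
$$J_D\cap R_d=I_d\,,\qquad \dim R_d/I_d=\sum_{e\le d}\,[t^e]\,H_{n,m}(t)\,.$$
In particular $J_D=I_D$, and this space contains no nonzero function of degree less than $k$.
\end{theorem}

Conditions \eqref{EQ:range} imply $k\le\sqrt n$ and $m\le n^k$, so the failure probability tends to zero even when $k$ grows with $n$. The density of the linear forms matters: an unsatisfiable $2$-{\sf SAT} formula, which is a list of coordinate-aligned flats, has polynomial calculus degree at most $3$.

Since the event in the theorem does not involve the $\eps_{j,i}$, it has the same probability under $\Pu$ and $\Pp$. This rules out more than the tests $\psi_D$ and $\psi_D'$. One cannot detect the planted point through an unusual rank either.

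\begin{proposition}
\label{PRO:tests}
Assume \eqref{EQ:range}. Let $\psi$ be any test that depends only on the dimensions of the spaces $I_d\cap R_e$ and $J_d\cap R_e$, for $k\le d\le D$ and $0\le e\le d$. Then
$$\Pu(\psi=1)+\Pp(\psi=0)\ge1-4me^{-n/16}\,.$$
\end{proposition}

Solvers often guess the values of some linear forms before they linearize. We model this by a binary decision tree that queries linear forms, chosen with full knowledge of the instance. It is a \emph{refutation of degree $D_0\ge k$} if at every leaf $1\in J_{D_0}$, once the affine equations of the branch are added to the $P_j$. A standard argument \cite{CEI} extends the bound to such trees.

\begin{proposition}
\label{PRO:trees}
On the event of Theorem~\ref{THM:main}, every refutation of degree $D_0$ with $M$ leaves satisfies $D_0+\log_2M>D$.
\end{proposition}

\section{Optimal degree}
\label{SEC:opt}

It remains to check that the lower bound has the right order. The coin-tossing comparison also gives this, when it is applied to one affine form at a time.

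\begin{lemma}
\label{LEM:upper}
Let $2\le k\le D\le n$ and $m\ge D(8kn/D)^k$. Then $\Pu(1\notin I_D)\le e^{-n}+m2^{k-n}$.
\end{lemma}

\begin{theorem}
\label{THM:degree}
Fix $k\ge2$ and $\Delta>\Delta_k$, and let $\Delta n\le m\le n^k$. With probability tending to $1$ under $\Pu$, the Nullstellensatz and polynomial calculus degrees of $V$ both equal
$$\Theta\Big(\big(n^k/m\big)^{1/(k-1)}\Big)\,,$$
with constants that depend only on $k$.
\end{theorem}

The linearized system has polynomially many unknowns only when $D$ is bounded, and it then needs order $n^k$ flats. With $n^{k-\delta}$ flats, $0<\delta<k-1$, the required degree is of order $n^{\delta/(k-1)}$. In the linear regime, where detection first becomes possible, it is of order $n$. We have not tried to optimize the constants, and we do not know the largest degree up to which the rank formula of Theorem~\ref{THM:main} holds.

\appendix
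\section{Technical proofs}
\label{SEC:proofs}

We use basic sheaf cohomology as in \cite[Chapter III]{Har}. In particular, on a product of projective spaces, a line bundle with nonnegative degree on each factor has no higher cohomology.

\begin{proof}[Proof of Lemma~\ref{LEM:falls}]
Let $k\le d\le D$, and let $f=\sum_jg_jP_j$ with $g_j\in R_{d-k}$. Suppose that $f\in R_{d-1}$. The classes $\bar g_j\in\Lambda_{d-k}$ satisfy $\sum_j\bar g_jp_j=0$, so they have the form \eqref{EQ:trivial}. Lift the $\alpha_{j,i}$ and $\beta_{j,j'}=\beta_{j',j}$ to functions of the same degrees, and put
$$g_j'=g_j+\sum_i\alpha_{j,i}(\ell_{j,i}+\eps_{j,i})+\sum_{j'\ne j}\beta_{j,j'}P_{j'}\in R_{d-k-1}\,.$$
We have $(\ell_{j,i}+\eps_{j,i})P_j=0$, and the terms $\beta_{j,j'}P_jP_{j'}$ cancel in pairs. Hence $f=\sum_jg_j'P_j\in I_{d-1}$.

Iterating gives $I_D\cap R_d=I_d$ for all $d\le D$. In particular, multiplying $I_D\cap R_{D-1}=I_{D-1}$ by a variable stays within $I_D$, so $J_D=I_D$. Finally, $I_d/I_{d-1}$ embeds in $\Lambda_d$, with image the degree-$d$ part of $(p_1,\ldots,p_m)$. Summing over degrees gives the dimension formula.
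\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:vanish}]
We call the elements of $U$ \emph{particles}. At a point $s\in Y$, a particle $e\in U_i$ \emph{sits at $j$} if $s_e=\lambda_{j,i}$. We cut $Y$ along divisors $s_b=\gamma_\tau(s_a)$ until only line bundles remain.

\medskip
\noindent\emph{Step 1: forests.}
We consider forests $F$ on $U$ of the following kind. Each edge is labelled by a nonempty string $\tau$, and joins some $a\in U_1$ to some $b\in U_{|\tau|+1}$. Edges with the same label share no vertex. Let $Y_F\subset Y$ be defined by the equations $s_b=\gamma_\tau(s_a)$ of the edges. It is a product of projective lines, one for each tree, and $s_e$ is a coordinate on the line of the tree containing $e$.

Suppose that, at a point of $Y_F$, distinct particles $e\in U_i$ and $e'\in U_{i'}$ of one tree sit at $j$ and $j'$. The path from $e$ to $e'$ gives a nonempty word $w$ with $s_{e'}=w(s_e)$. This word is reduced, because adjacent edges have different labels. By \eqref{EQ:free}, $j=j'$ and $w=\gamma_{\tau_{i'}(j)}\gamma_{\tau_i(j)}^{-1}$ in the free group. Comparing reduced words, we obtain:
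\begin{itemize}
\item[(A)] $j=j'$ and $i\ne i'$. The path is a single edge, or two edges meeting in $U_1$, and its labels are prefixes of $c(j)$.
\end{itemize}

\noindent\emph{Step 2: the recursion.}
For $a\in U_1$, call $(a,\tau)$ \emph{linked} if $\tau$ is empty or $a$ has an edge labelled $\tau$. Let $\tau^-$ be $\tau$ without its last letter. We start with no edges, and proceed in rounds $i=2,\ldots,k$.

In round $i$ we treat, one after another, the pairs $(a,\tau)$ with $|\tau|=i-1$ and $(a,\tau^-)$ linked. To treat a pair, we go through the $b\in U_i$ that have no edge labelled $\tau$ and are not in the tree of $a$. Each gives a \emph{query} $(a,\tau,b)$, at which the recursion branches. In the ``no'' branch we pass to the next $b$. In the ``yes'' branch we add an edge from $a$ to $b$ labelled $\tau$, and the treatment of $(a,\tau)$ ends. The forest always remains of the kind in Step~1. During round $i$, the particles of $U_{i+1},\ldots,U_k$ are isolated.

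Each state of the recursion carries a closed set $\Sigma'\subset Y_F$, with its reduced structure, and a line bundle $\cL'$ on $Y_F$. Initially these are $\Sigma$ and $\cL$. At a query, let $\Xi\subset Y_F$ be the divisor $s_b=\gamma_\tau(s_a)$. The ``no'' branch receives $\overline{\Sigma'\setminus\Xi}$ and $\cL'(-\Xi)$. The ``yes'' branch receives $\Sigma'\cap\Xi\subset\Xi$ and $\cL'|_\Xi$. If the scheme-theoretic intersection $\Sigma'\cap\Xi$ is reduced, restriction to $\Xi$ gives an exact sequence
$$0\to\cI_{\overline{\Sigma'\setminus\Xi}}\otimes\cL'(-\Xi)\to\cI_{\Sigma'}\otimes\cL'\to\cI_{\Sigma'\cap\Xi,\,\Xi}\otimes\cL'|_\Xi\to0\,.$$
It therefore suffices to prove that all these intersections are reduced, and that higher cohomology vanishes in every final state.

\medskip
\noindent\emph{Step 3: description of $\Sigma'$.}
During round $i$, let $\sigma$ be a string of length $i-1$, and let $a'\in U_1$ and $b'\in U_i$. Call $(a',\sigma,b')$ \emph{open} if all of the following hold: $(a',\sigma^-)$ is linked; the treatment of $(a',\sigma)$ has not ended; $b'$ has no edge labelled $\sigma$; and the triple has not been answered ``no''.

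For $j\in[m]$ and $\sigma=\tau_i(j)$, consider the tuples
$$(a';v)\ \text{ with }(a',\sigma)\text{ linked},\qquad (a',b';v)\ \text{ with }(a',\sigma,b')\text{ open},$$
where $v$ ranges over $U_{i+1}\times\cdots\times U_k$. Each tuple defines a \emph{piece}: the set of points of $Y_F$ at which all its members sit at $j$. A nonempty piece fixes the coordinates of the trees of its members and leaves the others free, so it is irreducible.

We claim that $\Sigma'$ is always the union of the pieces. This holds at the start of round $2$. The pieces at the end of a round are those at the start of the next one. It remains to follow the treatment of a pair.

Consider a query $(a,\tau,b)$, and let $T\ni a$ and $T'\ni b$ be the two trees. Suppose that, at a point $s\in\Xi$, some $e\in T$ and some $e'\in T'$ are sitting. Apply (A) to the forest with the new edge added. The path from $e$ to $e'$ contains this edge. Hence $e'=b$, both particles sit at the same $j$, and $\tau=\tau_i(j)$. Also, either $e=a$ or $e\in U_2\cup\cdots\cup U_{i-1}$. Particles of these last sets occur in no tuple, and $(a,\tau)$ is not linked. This gives:
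\begin{itemize}
\item[(B)] Suppose that each of $T$ and $T'$ is fixed by some piece through $s\in\Xi$. Then all such pieces belong to one $j$, with $\tau_i(j)=\tau$. Those fixing $T$ come from tuples $(a,b';v)$ whose only member in $T$ is $a$. Those fixing $T'$ come from tuples $(a',b;v)$ whose only member in $T'$ is $b$.
\end{itemize}

The divisor $\Xi$ is given by an isomorphism between the lines of $T$ and $T'$, so a nonempty piece inside $\Xi$ must fix both. By (B), it comes from the triple $(a,\tau,b)$. Conversely, every piece from this triple lies in $\Xi$. Passing to $\overline{\Sigma'\setminus\Xi}$ thus removes exactly these pieces, which proves the claim in the ``no'' branch. If the treatment of $(a,\tau)$ ends without a ``yes'', its remaining open triples $(a,\tau,b')$ have $b'$ in the tree of $a$. Their pieces are empty by (A), so they can be dropped.

In the ``yes'' branch, only the tuples of those $j$ with $\tau_i(j)=\tau$ change. On $\Xi$, the particle $a$ sits at such a $j$ if and only if $b$ does. So the piece of $(a,b;v)$ becomes that of $(a;v)$, and it contains the intersections with $\Xi$ of the pieces of all $(a,b';v)$ and $(a',b;v)$. This is the claimed description.

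\medskip
\noindent\emph{Step 4: the intersections are reduced.}
Let $s\in\Sigma'\cap\Xi$. On the line of each tree $Q$, choose a coordinate $z_Q$ that vanishes at $s$, in such a way that $\Xi$ is given by $z_T=z_{T'}$. Near $s$, the set $\Sigma'$ is a union of coordinate subspaces. Its ideal is generated by the monomials $\prod_{Q\in\cT}z_Q$, where $\cT$ ranges over the minimal sets of trees such that every piece through $s$ fixes a tree of $\cT$. If no such $\cT$ contains both $T$ and $T'$, these monomials stay squarefree on $\Xi$, and the intersection is reduced at $s$.

Suppose that some $\cT$ contains both. By minimality and (B), there is a piece $(a,b';v)$ through $s$ that fixes no tree of $\cT$ except $T$. Likewise there is a piece $(a',b;v')$ through $s$, for the same $j$, that fixes none except $T'$. In particular $a'\ne a$. Pairs are treated one at a time, so the treatment of $(a',\tau)$ has not begun, and $(a',\tau,b')$ is open. The piece $(a',b';v)$ passes through $s$. By (B), it fixes no tree of $\cT$, which is a contradiction.

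\medskip
\noindent\emph{Step 5: final states.}
After round $k$, the set $\Sigma'$ is the union of the divisors $s_a=u_j$ with $(a,c(j))$ linked. So $\cI_{\Sigma'}\otimes\cL'$ is a line bundle. We bound its degree on the line of a final tree $T$ with $h$ particles.

The bundle $\cL$ contributes at least $h(3CD+r)$. Each query $(a,\tau,b)$ answered ``no'' subtracts one if $a\in T$, and one if $b\in T$. The losses are as follows.
\begin{itemize}
\item As $T$ has $h-1$ edges, there are at most $2h$ linked pairs $(a,\tau^-)$ with $a\in T$. Each leads to at most $CD$ queries, for a total of at most $2hCD$.
\item In any round there are at most $D$ linked pairs $(a,\tau^-)$ of the relevant length in the whole forest. So each $b$ is the last entry of at most $CD$ queries, for a total of at most $hCD$.
\item Each edge of $T$ with a label of length $k-1$ contributes at most $r$ divisors to $\Sigma'$, for a total of at most $hr$.
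\end{itemize}
The degree is therefore nonnegative on every factor, and higher cohomology vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:example}]
Let $n_0=4CD+r$, and suppose first that $n=kn_0$. Name the variables $x_{i,e}$, for $i\in[k]$ and $0\le e<n_0$, and set
$$\ell_i(s)=\sum_{e<n_0}s^ex_{i,e}\,,\qquad \ell_{j,i}=\ell_i(\lambda_{j,i})\,.$$
The algebra $\Lambda$ is graded by the degrees in the $k$ groups of variables, and each $p_j$ has multidegree $(1,\ldots,1)$. Fix $\mathbf d=(d_1,\ldots,d_k)$ with sum at most $D$, and write $p_S=\prod_{j\in S}p_j$ for $S\subset[m]$. We show that the complex
\begin{equation}
\label{EQ:complex}
\cdots\to\bigoplus_{|S|=2}(p_S\Lambda)_{\mathbf d}\to\bigoplus_{|S|=1}(p_S\Lambda)_{\mathbf d}\to\Lambda_{\mathbf d}\,,
\end{equation}
whose maps are sums of inclusions, is exact except at its last term. This is trivial if some $d_i$ is zero, so assume that all are positive.

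\medskip
\noindent\emph{Step 1: duality.}
Take disjoint sets $U_i$ of size $d_i$. To a linear functional $\phi$ on $\Lambda_{\mathbf d}$ associate the polynomial
$$G_\phi(s)=\phi\Big(\prod_i\prod_{a\in U_i}\ell_i(s_a)\Big)\Big/\prod_i\prod_{a<b\in U_i}(s_a-s_b)\,.$$
The basis dual to the monomials is sent to products of Schur polynomials. These form a basis of the polynomials that are symmetric in each group $U_i$ and have degree at most $\nu_i=n_0-d_i$ in each variable of that group. Equivalently, they have degree at most $\nu_i$ in the elementary symmetric functions of the group. Viewing $\PP^{d}$ as the space of effective divisors of degree $d$ on $\PP^1$, we obtain
$$\Lambda_{\mathbf d}^*\cong H^0(X,\cM)\,,\qquad X=\PP^{d_1}\times\cdots\times\PP^{d_k}\,,\quad \cM=\cO(\nu_1,\ldots,\nu_k)\,.$$

Let $W_j\subset X$ be the set where the $i$-th divisor contains $\lambda_{j,i}$ for every $i$. It is a product of hyperplanes. Put $W_S=\bigcap_{j\in S}W_j$ and $W=\bigcup_jW_j$. The space $(p_S\Lambda)_{\mathbf d}$ is spanned by the products $\prod_i\prod_a\ell_i(s_a)$ in which $|S|$ variables of each group $U_i$ are set to the $\lambda_{j,i}$, $j\in S$. The denominator of $G_\phi$ does not vanish identically under this substitution. So $\phi$ annihilates $(p_S\Lambda)_{\mathbf d}$ if and only if $G_\phi$ vanishes on $W_S$. (If $|S|>d_i$ for some $i$, the space is zero and $W_S$ is empty.) Restriction of sections to a product of linear subspaces is surjective, so $(p_S\Lambda)_{\mathbf d}^*\cong H^0(W_S,\cM)$, compatibly with the inclusions.

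Now consider the sequence of sheaves
$$0\to\cI_W\to\cO_X\to\bigoplus_{|S|=1}\cO_{W_S}\to\bigoplus_{|S|=2}\cO_{W_S}\to\cdots\,.$$
At most $d_i$ of our hyperplanes pass through a point of $\PP^{d_i}$, and they are independent by the Vandermonde determinant. So the $W_j$ through a point of $X$ are defined by disjoint sets of affine coordinates. Locally, the part of the sequence that starts at $\cO_X$ is then a tensor product over $K$ of surjections in separate variables. Hence the sequence is exact, and $\cI_W=\prod_j\cI_{W_j}$. No $\cO_{W_S}\otimes\cM$ has higher cohomology. The dual of \eqref{EQ:complex} therefore computes $H^q(X,\cI_W\otimes\cM)$, and we must show that this group vanishes for $q>0$.

\medskip
\noindent\emph{Step 2: ordering the points.}
Let $f:Y=(\PP^1)^U\to X$ send each group of points to its divisor. It is a composition of maps $g:\PP^1\times\PP^{d-1}\to\PP^d$, each multiplied by the identity on the other factors. The source of $g$ is the incidence divisor, of bidegree $(d,1)$, in $\PP^1\times\PP^d$. Pushing its ideal sequence forward gives
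$$0\to\cO\to g_*\cO\to\cO(-1)^{\oplus(d-1)}\to0\,,$$
which splits because $H^1(\PP^d,\cO(1))=0$. So $f$ is finite and flat, and $\cO_X$ is a direct summand of $f_*\cO_Y$, even in characteristic two. By the projection formula, $H^q(X,\cI_W\otimes\cM)$ is a summand of $H^q(Y,f^*\cI_W\otimes f^*\cM)$.

The equation of the $i$-th hyperplane of $W_j$ pulls back to $\prod_{a\in U_i}(s_a-\lambda_{j,i})$. By flatness $f^*\cI_W$ is an ideal sheaf, and it is locally generated by squarefree monomials. Hence it equals $\cI_\Sigma$. The bundle $f^*\cM$ has degree at least $n_0-D\ge3CD+r$ on each factor, so Lemma~\ref{LEM:vanish} gives the vanishing.

\medskip
\noindent\emph{Step 3: conclusion.}
Let $\sum_jg_jp_j=0$ be a relation of degree at most $D$. By exactness of \eqref{EQ:complex} in each multidegree, $g_jp_j=\sum_{j'\ne j}\beta_{j,j'}p_{j'}p_j$ with $\beta$ symmetric. The forms $\ell_{j,1},\ldots,\ell_{j,k}$ are independent, so they generate the annihilator of $p_j$. This gives \eqref{EQ:trivial}, and the system is $D$-regular.

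If $|S|=q\le D/k$, the $kq$ factors of $p_S$ are independent, so $p_S\Lambda$ has Hilbert series $t^{kq}(1+t)^{n-kq}$. Take Euler characteristics in \eqref{EQ:complex}. Up to degree $D$, the Hilbert series of the quotient agrees with
$$\sum_q(-1)^q\binom mq t^{kq}(1+t)^{n-kq}=H_{n,m}(t)\,.$$
Adding an unused variable $x$ replaces $\Lambda$ by $\Lambda\oplus x\Lambda$. This preserves $D$-regularity and multiplies the series by $1+t$, which handles $n>kn_0$.

Finally, let $\partial_1$ be the map $(g_j)\mapsto\sum_jg_jp_j$, and let $\partial_2$ send $(\alpha,\beta)$ to the right side of \eqref{EQ:trivial}. In degree $d\le D$ we have $\partial_1\partial_2=0$, so
$$\rk\partial_1+\rk\partial_2\le m\dim\Lambda_{d-k}\,,$$
with equality for $D$-regular systems. The two ranks are simultaneously maximal on a dense open set of systems. So equality forces both to be maximal, and all $D$-regular systems have the same $\rk\partial_1$ as our example.
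\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:transfer}]
Let $K$ be the field of the given system. Let $B(z)$ be a matrix whose entries are linear forms in $z\in K^L$. We first show that for every $\zeta\in K^L$, and for $z$ uniform in $\F^L$,
\begin{equation}
\label{EQ:pencil}
\E\,\rk B(z)\ge\tfrac12\rk B(\zeta)\,.
\end{equation}
Let $\varrho=\rk B(\zeta)$, and take a $\varrho\times\varrho$ minor that is nonzero at $\zeta$. It is a polynomial of degree $\varrho$, and it vanishes at any $z$ with multiplicity at least $\varrho-\rk B(z)$. The multiplicity Schwartz--Zippel lemma \cite{DKSS} states that, for a finite set $A\subset K$, the multiplicities of a nonzero polynomial of degree $\varrho$ at the points of $A^L$ sum to at most $\varrho|A|^{L-1}$. Taking $A=\F$ gives \eqref{EQ:pencil}.

Represent a system by the $n\times km$ matrix whose $a$-th row lists the coefficients of $x_a$. Take the maps $\partial_1,\partial_2$ of the previous proof, summed over all degrees $d\le D$, and let
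$$\eta=mN_{D-k}-\rk\partial_1-\rk\partial_2\,.$$
This is an integer between $0$ and $mN_D$. It is unchanged by field extension, and is zero exactly for $D$-regular systems.

Fix all rows but the $a$-th, with entries in $K$, and call that row $z$. Write $\Lambda=\Lambda'\oplus x_a\Lambda'$, where $\Lambda'$ does not involve $x_a$. Since $x_a^2=0$, every product of forms of the system equals $f_0+x_af_1(z)$, with $f_0$ independent of $z$ and $f_1$ linear in $z$. So each of $\partial_1,\partial_2$ has a block form
$$\begin{pmatrix}A_0&0\\ B(z)&A_1\end{pmatrix},$$
with $A_0,A_1$ independent of $z$ and $B$ linear in $z$. Its rank is $\rk A_0+\rk A_1+\rk\bar B(z)$, where $\bar B(z):\ker A_0\to\operatorname{coker}A_1$ is induced by $B(z)$. Applying \eqref{EQ:pencil} to both maps gives, for every $\zeta\in K^{km}$,
$$\E\,\eta(z)\le\tfrac12\eta(0)+\tfrac12\eta(\zeta)\,.$$

Start from a uniform binary matrix, and replace its rows in order, using independent fair coins. On tails, put a zero row. On heads, put the first unused row of the given regular system, or a zero row if none is left. Conditionally on the earlier coins and the later rows, the last inequality shows that no replacement decreases $\E\,\eta$. If there are at least $n^*$ heads, the final system is the given one with unused variables added, and $\eta=0$. For the uniform matrix, we conclude that
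$$\Pn(\eta>0)\le\E\,\eta\le mN_D\,\Pn\big(\Bin(n,1/2)<n^*\big)\,.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Take $r=\lfloor n/(8k)\rfloor$ and $C=\lfloor n/(32kD)\rfloor$. By \eqref{EQ:range}, $r\ge n/(16k)$ and $C\ge n/(64kD)\ge1$, so $m\le rC^{k-1}$. Lemma~\ref{LEM:example} gives a $D$-regular system in $n^*=k(4CD+r)\le n/4$ variables.

Hoeffding's inequality gives $\Pn(\Bin(n,1/2)<n/4)\le e^{-n/8}$. As $D\le n/128$, we also have
$$N_D\le(en/D)^D\le(128e)^{n/128}\le e^{n/16}\,.$$
By Lemma~\ref{LEM:transfer}, independent uniform forms are $D$-regular except with probability $me^{-n/16}$. Conditioning each $k$-tuple to be linearly independent changes their law by at most $m2^{k-n}\le me^{-n/16}$ in total variation. For a $D$-regular system, both formulas follow from Lemmas~\ref{LEM:falls} and~\ref{LEM:example}, whatever the $\eps_{j,i}$. The last assertion consists of the cases $d=D$ and $d=k-1$.
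\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO:tests}]
On the event of Theorem~\ref{THM:main}, the inclusions $I_e\subset I_d\subset J_d\subset J_D$ give $I_d\cap R_e=J_d\cap R_e=I_e$. The dimension of $I_e$ depends only on $n,m,k$ and $e$. So the input of $\psi$ takes one fixed value, the same under both laws, with probability at least $1-2me^{-n/16}$ under each.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO:trees}]
Write $J_d(\cP)$ for the space generated as in Section~\ref{SEC:desc} by a set $\cP\subset R_k$. Let $g$ be an affine function. The space $\{f\in R_d: gf\in J_{d+1}(\cP)\}$ contains $\cP$ and $g+1$, and is closed under the rule that defines $J_d$. Hence $1\in J_d(\cP\cup\{g+1\})$ implies $g\in J_{d+1}(\cP)$.

We show by induction on $M$ that a refutation of $\cP$ of degree $D_0$ with $M$ leaves gives $1\in J_{D_1}(\cP)$, where $D_1=D_0+\lfloor\log_2M\rfloor$. This is clear for $M=1$. Otherwise, let the branches at the root add $g+1$ and $g$, the first having at most $M/2$ leaves. By induction and the observation above, $g\in J_{D_1}(\cP)$. So $J_{D_1}(\cP)=J_{D_1}(\cP\cup\{g\})$, and this contains $1$ by induction on the second branch. Since $1\notin J_D$, we get $D_1>D$.
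\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:upper}]
Split the variables into $g=\lfloor D/k\rfloor$ groups of size at most $\lceil n/g\rceil$. Note that $D/(2k)\le g\le n/2$. List the monomials of degree at most $k$ that lie within one group. Each is a product of $k$ affine functions, some of which may be the constant $1$. With $\mu=2^{-k}m$, the length of the list is at most
$$g\big(\lceil n/g\rceil+1\big)^k\le g(2n/g)^k\le\frac Dk\Big(\frac{4kn}D\Big)^k\le\frac\mu2\,.$$
Any set of $D$ variables contains $k$ from one group. So every monomial of degree at most $D$ is a listed monomial times a monomial of degree at most $D-k$. If all listed monomials occur among the $P_j$, then $I_D=R_D$.

At a cost of $m2^{k-n}$ in total variation, take the $km$ affine factors of the $P_j$ to be independent and uniform. As a function of one factor, $\dim I_D$ is a constant plus the rank of a matrix that is linear in that factor. By \eqref{EQ:pencil}, the expected codimension of $I_D$ in $R_D$ does not decrease when this factor is replaced, according to a fair coin, by zero or by an affine function of our choice.

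Make these replacements in order, aiming for each $j$ at the first listed monomial not yet obtained. Each attempt succeeds with probability $2^{-k}$. Since $\mu\ge(4k)^kn\ge64n$, the Chernoff bound shows that the original expected codimension is at most
$$2^n\,\Pn\big(\Bin(m,2^{-k})<\mu/2\big)\le2^ne^{-\mu/8}\le e^{-n}\,.$$
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:degree}]
Let $D_*=(n^k/m)^{1/(k-1)}$, so that $1\le D_*\le n$.

For the lower bound, take $D=\lfloor(64k)^{-k/(k-1)}D_*\rfloor$. If $D\ge k$, then \eqref{EQ:range} holds, and both degrees exceed $D$ with probability tending to $1$. If $D<k$, they exceed $D$ by definition.

For the upper bound, take $D=\lceil(8k)^{k/(k-1)}D_*\rceil\ge k$. If $D\le n$, apply Lemma~\ref{LEM:upper}. If $D>n$, note that the expected number of solutions, $2^n(1-2^{-k})^m$, tends to zero. When there is no solution, the $P_j$ generate the whole algebra $R_n$ of functions on $\F^n$. Then $1\in I_{n+k}$, and $n+k\le2D$.
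\end{proof}

\end{document}
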